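\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Srep}{S_{\rm rep}}
\newcommand{\Score}{{\rm Score}}
\newcommand{\cT}{\mathcal{T}}

\title{\LARGE \bf Distinguishing Infections on Arbitrary Graph Topologies: A Growth Condition and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An outbreak is often noticed through a handful of cases, well before anyone knows how it travels. Given one snapshot of such cases and two candidate contact networks on $n$ nodes, when can we tell which network carries the infection? Milling, Caramanis, Mannor and Shakkottai showed that order $\log n$ reports suffice if both graphs satisfy a speed condition and a spread condition, and the snapshot is taken early enough.

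We remove both conditions on the graphs. We give a polynomial-time algorithm whose success, on arbitrary connected graphs, is guaranteed by {\em two points of the epidemic curve}. If the outbreak needs time $\tau\gg\log n$ to infect, say, $99\%$ of the nodes, then $O(\log n)$ reports suffice until time $(1-o(1))\tau$. If it grows like $e^{\lambda t}$, then any number $m\ge2$ of reports suffices until time $(1-1/m-o(1))\log n/((1+\lambda)\log(1+\lambda))$. On random regular graphs we prove a matching lower bound, for every fixed $m$ and against all algorithms. The main tool is an exact comparison between first-passage percolation on any graph and on a path.
\end{abstract}

\section{Introduction}

A disease, a piece of malware or a rumor usually has several networks over which it might be moving, and the right countermeasure depends on which one it uses. The evidence is often thin. Few of those affected come forward, and they cannot say when or from whom they caught the infection.

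Milling, Caramanis, Mannor and Shakkottai \cite{mcms} formulated this as the problem of finding the {\em causative network} from one sparse snapshot. Their Comparative Ball Algorithm encloses the reporting nodes in a smallest ball on each graph, and picks the graph on which the radius is the smaller fraction of the diameter. Their guarantee expires once the fastest chain of transmissions has crossed a fixed part of the graph.

At that moment, however, most infected nodes may still be far behind the front, and most of the population may be healthy. This paper asks how much longer the causative network stays visible, how few reports are needed to see it, and whether geometric assumptions are needed at all.

\subsection{Setting and Results}

An SI epidemic runs for time $t$ on one of two independently labeled graphs $G_1,G_2$ with $n$ nodes, and a random sample of the infected nodes reports. The main theorem of \cite{mcms} (Theorem 3.1 there) assumes that each graph comes from a family $\mathcal G$ with two properties, each holding with high probability. The {\em speed condition} says that the infected set fits in a ball of radius $s_{\mathcal G}t$. The {\em spread condition} says that the diameter is $\Omega(\log n)$, and that a random set of more than $\beta_{\mathcal G}\log n$ nodes fits in no ball of radius $b_{\mathcal G}\,{\rm diam}(G)$. The theorem states that an infection on $G_1$ is identified if at least $\max(\beta_{\mathcal G_1},\beta_{\mathcal G_2})\log n$ nodes report and $t<b_{\mathcal G_2}{\rm diam}(G_1)/s_{\mathcal G_1}$. We improve on it as follows.

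\begin{itemize}
\item[(i)] \textbf{Algorithm:} Our Comparative Scan Algorithm replaces hop-count balls by balls built from quantiles of simulated infection times, and measures a ball by its volume. It needs neither $t$ nor the reporting rate, and it succeeds whenever the Comparative Ball Algorithm does.

\item[(ii)] \textbf{Guarantees for General Graphs:} Theorem \ref{thm:main} replaces speed and spread by a {\em growth condition}, which involves only the size of the outbreak at time $t$ and at one later time. Nothing is assumed about degrees, diameters, or the topology of the competing graph. In particular, if at time $\tau$ the expected fraction of healthy nodes is still at least $\delta$, then $5\delta^{-1}\log n$ reports suffice for all $t\le\tau-3\sqrt{\tau\log n}$. If the outbreak grows at exponential rate $\lambda$, then $m\ge2$ reports suffice for $t\le(1-\epsilon)(1-1/m)t_\lambda$, where
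\begin{equation}\label{eq:tl}
t_\lambda=\frac{\log n}{(1+\lambda)\log(1+\lambda)} .
\end{equation}

\item[(iii)] \textbf{A Sharp Threshold:} On random regular graphs the time $(1-1/m)t_\lambda$ cannot be improved, for any fixed $m$ and by any algorithm. Just beyond $t_\lambda$, the number of reports required jumps from a constant to a power of $n$ (Theorem \ref{thm:regular}).
\end{itemize}

For a numerical comparison, take two random $3$-regular graphs. They are locally trees, on which the front of the infection moves at speed about $4.31$ \cite{kingman}, and their diameter is $(1+o(1))\log_2n$ \cite{bollobas}. So, whatever the spread constant, the theorem of \cite{mcms} stops before $n^{0.34}$ nodes are infected. We reach $n^{0.36}$ with two reports and $n^{0.72}$ with a constant number, and the limiting exponent $1/(2\log2)=0.721\ldots$ is optimal.

\subsection{Related Work}

The authors of \cite{mcms} extended their approach to false reports, using a ball that need not contain every report \cite{noisy}, and to graphs with unequal spreading rates \cite{hetero}. Meirom et al.\ \cite{meirom,meirom2} developed tests that withstand very heavy noise. The test of \cite{meirom} counts reporting nodes whose nearest neighbors also report, and its guarantees are stated for linearly or polynomially many reports. Khim and Loh \cite{khimloh} gave permutation tests that replace independent labels by a symmetry condition, with risk bounds for stars and vertex-transitive graphs. We keep the original model of \cite{mcms}. We know of no earlier sharp threshold for it.

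On the statistical side, our score is a scan statistic, as in \cite{acd}, built from the goodness-of-fit statistic of Berk and Jones \cite{berkjones}. The idea of comparing how tightly the reports cluster on the two graphs is from \cite{mcms}, and that of letting some reports fall outside the ball is from \cite{noisy}.

On the technical side, the closest relative of our comparison with a path (Lemma \ref{lem:path}) is Aldous's inequality ${\rm Var}\,T\le ET$ for passage times with mean one exponential weights on any graph \cite{aldous}; see \cite{kesten} for lattices. Like Aldous, we use that the infected set is a monotone Markov chain whose transitions have rate at least one. We have not found the comparison itself in the literature. Our lower bound uses two known tools: exploring a random graph along with the infection \cite{bhh}, and the spectral analysis of non-backtracking walks \cite{abls,lp}.

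\subsection{Outline of the Paper}

Section \ref{sec:model} fixes the model. Section \ref{sec:compare} presents the algorithm and the main theorem, and applies them to slow and to exponentially growing outbreaks. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:random} treats infection versus random sickness.

\section{The Model}\label{sec:model}

Let $G_1=(V,E_1)$ and $G_2=(V,E_2)$ be connected graphs with $|V|=n$. Every quantity may depend on $n$ unless it is called fixed. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $n\to\infty$. Logarithms are natural.

\subsection{Objective}

An algorithm sees the two graphs and the set $\Srep$ of reporting nodes. It {\em succeeds on $G_i$} if it outputs $G_i$ w.h.p.\ when the infection spreads on $G_i$.

\subsection{Infection Model}

The edges of the causative graph carry independent exponential transit times of mean $1$. Let $T(u,v)$ be the least total transit time of a path from $u$ to $v$. With seed $u$, the infected set at time $t>0$ is $S_t=\{v:T(u,v)\le t\}$, and we put $p_t(v)=P(v\in S_t)$. In \cite{mcms} the seed is uniformly random. Our main theorem holds for each seed separately.

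We consider two reporting rules. Under {\em independent reporting}, the rule of \cite{mcms}, each infected node reports with probability $q$. Under {\em sampling}, $\min(m,|S_t|)$ uniformly chosen infected nodes report. Write $M=|\Srep|$. Our positive results use only that, given $S_t$ and $M$, the set $\Srep$ is a uniform $M$-subset of $S_t$.

\subsection{Graph Structure}

We keep the {\em independent neighborhoods} assumption of \cite{mcms}: the nodes of the two topologies are matched by a uniformly random bijection. Thus, given $M$, the reports form a uniform $M$-subset of the nodes of the graph that is not causative.

\section{Graph Comparison Problem}\label{sec:compare}

Our condition compares the outbreak with an infection moving along a path. Let $Z_t$ be Poisson with mean $t$, and for integers $\ell$ let
$$Q_\ell(t)=P(Z_t\ge\ell).$$
For $\ell\ge1$ this is the probability that the infection crosses a path of $\ell$ edges by time $t$.

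\begin{definition}
The infection from a given seed satisfies the {\em growth condition} at time $t$ with {\em capacity} $W<n$ if there are a time $s\ge t$, an integer $\ell\ge1$ and a number $k\ge1$ such that $|S_t|\ge k$ w.h.p., and
\begin{equation}\label{eq:growth}
E|S_s|\le W\,Q_\ell(s),\qquad W\,Q_\ell(t)=o\big(k(1-W/n)\big).
\end{equation}
\end{definition}

The function $WQ_\ell(\cdot)$ is the epidemic curve of $W$ nodes that are each joined to the seed by a path of length $\ell$. The condition says that the real outbreak is well ahead of this reference curve at time $t$, and is overtaken by it later. We will see that this alone confines almost all of $S_t$ to a set of at most $W$ nodes determined by the seed.

\subsection{The Comparative Scan Algorithm}

Given a graph $G$, simulate $N=\lceil n\log^3n\rceil$ independent sets of transit times. Let $T_{(j)}(u,v)$ be the $j$th smallest of the $N$ resulting values of $T(u,v)$. A {\em quantile ball} is a set
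$$B(u,j,r)=\{v:T_{(j)}(u,v)\le r\},$$
where $u\in V$, $r\ge0$, and $j\le N$ is a power of two. Let $D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ if $x>y$, and $D(x\|y)=0$ otherwise. This function is nondecreasing in $x$ and nonincreasing in $y$. For $M\ge1$ define
$$\Score(G,\Srep)=\max_B\ M\cdot D\Big(\frac{|B\cap\Srep|}{M}\,\Big\|\,\frac{|B|}{n}\Big),\qquad z=\log(nM)+2\log\log n,$$
where $B$ ranges over the quantile balls of $G$.

\begin{algorithm}[h]
\caption{Comparative Scan Algorithm}
\textbf{Input:} Graphs $G_1$, $G_2$; reporting nodes $\Srep$\\
\textbf{Output:} $G_1$ or $G_2$
\begin{algorithmic}
\STATE $x_1\gets\Score(G_1,\Srep)$
\STATE $x_2\gets\Score(G_2,\Srep)$
\IF{$\max(x_1,x_2)\ge z$}
\RETURN a graph with the larger score
\ELSE
\RETURN the output of the Comparative Ball Algorithm of \cite{mcms}
\ENDIF
\end{algorithmic}
\end{algorithm}

The simulation takes $N$ all-pairs shortest path computations per graph, and does not involve the data. Once the nodes are sorted by $T_{(j)}(u,\cdot)$ for each $(u,j)$, a score takes $O(n^2\log n)$ operations. The last branch of the algorithm is needed only for part (b) of the next theorem.

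\subsection{Main Result: General Graphs}

\begin{theorem}\label{thm:main}
Let $G_1$ and $G_2$ be arbitrary connected graphs with independent neighborhoods, let $i\in\{1,2\}$, and fix $\epsilon>0$.
\begin{itemize}
\item[(a)] Suppose the infection on $G_i$ satisfies the growth condition at time $t$ with capacity $W$. Suppose also that w.h.p.\ at least $m\ge1$ nodes report, where
\begin{equation}\label{eq:reports}
m\log(n/W)\ge(1+\epsilon)\log(nm).
\end{equation}
Then the Comparative Scan Algorithm succeeds on $G_i$.
\item[(b)] The Comparative Scan Algorithm also succeeds on $G_i$ whenever the Comparative Ball Algorithm does, and in particular under the hypotheses of \cite[Theorem 3.1]{mcms}.
\end{itemize}
\end{theorem}

The proof has three ingredients. The first says that the infection probability of a node, in any graph, gains on that of the end of a path until it catches up, and never falls behind again.

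\begin{lemma}\label{lem:path}
For every finite connected graph, every seed, every node $v$ and every integer $\ell\ge1$, the function
$$t\mapsto\min\{1,\ p_t(v)/Q_\ell(t)\}$$
is nondecreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
We begin with some facts about the Poisson law. For integers $j$ let $R_j(t)=E(Z_t-j)_+$. Direct computation gives
$$Q_j'=Q_{j-1}-Q_j,\qquad R_j'=Q_j,\qquad R_{j-1}=R_j+Q_j,\qquad jQ_j+R_j=tQ_{j-1}.$$
For $x\in[0,1]$ define
$$H_t(x)=\inf_{j\in\mathbb Z}\{jx+R_j(t)\}.$$
Negative $j$ never do better than $j=0$. Hence $H_t$ is concave and nondecreasing, with $H_t(0)=0$ and $H_t(1)=t$. Passing from $j$ to $j+1$ changes the expression in braces by $x-Q_{j+1}$, so $j$ attains the infimum exactly when $Q_{j+1}\le x\le Q_j$. In particular $H_t(Q_j)=tQ_{j-1}$. Thus $H_t/t$ maps $[Q_{j+1},Q_j]$ into $[Q_j,Q_{j-1}]$, that is,
\begin{equation}\label{eq:shift}
\text{if $j$ is optimal at $x$, then $j-1$ is optimal at $H_t(x)/t$.}
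\end{equation}

For a nonempty set $A\subseteq V$, let $h_A(t)$ be the probability that $v$ is infected by time $t$ when all of $A$ is infected at time $0$. It is nondecreasing in $A$. We claim that
\begin{equation}\label{eq:ode}
h_A'(t)+h_A(t)\ge H_t(h_A(t))/t\qquad\text{for all }t>0 .
\end{equation}
We use downward induction on $|A|$. If $v\in A$, both sides equal $1$. Otherwise write $h=h_A$. For each edge $e$ leaving $A$, write $h_e$ for the function belonging to $A$ with the outer endpoint of $e$ added. The backward equation is
\begin{equation}\label{eq:back}
h'=\sum_e(h_e-h).
\end{equation}
The sum is nonempty and its terms are nonnegative.

Let $f=h'+h-H_t(h)/t$. Since $h>0$, this function is continuous on $(0,\infty)$. Moreover $\liminf_{t\downarrow0}f(t)\ge0$. Indeed, if $v$ has a neighbor in $A$, then $h'(0)\ge1$ while $H_t\le t$. If not, then $h=O(t^2)$, and $H_t(h)\le h+R_1(t)=O(t^2)$.

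Consider a time $t_0$ with $f(t_0)<0$. Let $j$ be optimal for $H_{t_0}$ at $h(t_0)$, and put
$$f_j=h'+h-(jh+R_j)/t .$$
Then $f\ge f_j$, with equality at $t_0$. We show that $f_j'(t_0)>0$. Evaluate everything at $t=t_0$, and write $H=H_t$, $y=h+h'$ and $y^*=H(h)/t$, so that $h\le y<y^*\le1$. Adding (\ref{eq:back}) to its derivative gives
$$t(h''+h')=\sum_e\big[t(h_e'+h_e)-ty\big]>\sum_e\big[H(h_e)-H(h)\big]\ge H(y)-H(h).$$
The first inequality uses the induction hypothesis and $ty<H(h)$. The second holds because $\Delta\mapsto H(h+\Delta)-H(h)$ is concave and vanishes at $0$, hence is subadditive, and the increments $h_e-h\ge0$ sum to $y-h$. Using $H(h)=jh+R_j$ and $R_j+Q_j=R_{j-1}$, we get
$$tf_j'=t(h''+h')-jh'-Q_j+y^*>H(y)-jy-R_{j-1}+y^* .$$
The concave function $H(x)-jx$ is maximal at $x=h$, so it is at least as large at $y$ as at $y^*$. By (\ref{eq:shift}),
$$tf_j'>H(y^*)-(j-1)y^*-R_{j-1}=0 .$$

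So whenever $f(t_0)<0$, we have $f>f(t_0)$ immediately to the right of $t_0$. If $f(t_1)<0$ for some $t_1$, this is contradicted at the last time $t_0<t_1$ with $f(t_0)=f(t_1)/2$. This proves (\ref{eq:ode}).

Finally, let $p=p_t(v)$ and $r=p/Q_\ell$. At any time when $r\le1$, inequality (\ref{eq:ode}) and concavity give
$$p'+p\ge H_t(rQ_\ell)/t\ge rQ_{\ell-1}=rQ_\ell'+p,$$
so $r'\ge0$. Hence $\min\{1,r\}$ is nondecreasing.
\end{proof}

Next we show that the wrong graph rarely scores well, whatever its topology.

\begin{proposition}\label{prop:null}
If $\Srep$ is a uniform $M$-subset of the nodes of $G$, with $M\ge1$, then $P(\Score(G,\Srep)\ge z)=O(1/\log n)$, uniformly in $G$ and $M$.
\end{proposition}

\begin{proof}
Condition on the simulations and fix $(u,j)$. The balls $B(u,j,r)$ are nested. For $1\le a\le M$, let $B_a$ be the largest of them with $M\cdot D(a/M\,\|\,|B_a|/n)\ge z$, if there is one. If one of these balls scores at least $z$ and holds $a$ reports, then $B_a$ holds at least $a$ reports. By Hoeffding's bound for sampling without replacement \cite[Theorems 1 and 4]{hoeffding},
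$$P(|B_a\cap\Srep|\ge a)\le e^{-M\cdot D(a/M\,\|\,|B_a|/n)}\le e^{-z}.$$
There are $O(nM\log n)$ triples $(u,j,a)$, and a union bound finishes the proof.
\end{proof}

The last ingredient gives a condition under which the causative graph scores well.

\begin{proposition}\label{prop:alt}
Let the infection spread on $G$ from a seed $u$, with $|S_t|\ge k$ and $M\ge m$ w.h.p. Suppose that $W<n$ satisfies (\ref{eq:reports}), and that for some $x\in(0,1]$,
\begin{equation}\label{eq:cover}
\sum_v\min\{1,p_t(v)/x\}\le W,\qquad xW=o\big(k(1-W/n)\big).
\end{equation}
Then $\Score(G,\Srep)\ge z$ w.h.p.
\end{proposition}

\begin{proof}
Put $w=W/n$. As $|S_t|\ge M$, we may assume $k\ge m$. Then $k(1-w)\ge1/2$. This is clear if $w\le1/2$, and otherwise it follows from (\ref{eq:reports}) and $\log(1/w)\le2(1-w)$. So (\ref{eq:cover}) remains true if $x$ is replaced by $\max\{x,1/(n\log n)\}$, and we may assume $xN\ge\log^2n$. Also $k/2\le E|S_t|\le W$ for large $n$, so $x\to0$. We can therefore choose a power of two $j\le N$ with $2xN\le j<4xN$.

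Let $B=B(u,j,t)$. A node $v$ lies in $B$ exactly when a ${\rm Binomial}(N,p_t(v))$ count is at least $j$. By the Chernoff bound, except with probability $ne^{-xN/3}=o(1)$, the ball $B$ contains every $v$ with $p_t(v)\ge8x$ and no $v$ with $p_t(v)<x$. Condition on such an outcome of the simulations. By (\ref{eq:cover}),
$$|B|\le W,\qquad E|S_t\setminus B|\le\sum_v\min\{p_t(v),8x\}\le8xW .$$
Given $S_t$ and $M\ge1$, the fraction of reports outside $B$ has mean $|S_t\setminus B|/|S_t|$. Since $8xW/k=o(1-w)$, Markov's inequality provides $\xi\to0$ such that this fraction is w.h.p.\ at most $\alpha=\xi(1-w)$. Using $(1-\alpha)\log(1-\alpha)\ge-\alpha$ and $1-w\le\log(1/w)$,
$$D(1-\alpha\,\|\,w)\ge(1-\alpha)\log\frac1w-(1-w)\,\xi\log\frac e\xi=(1-o(1))\log\frac1w .$$
Because $\log(nM)/M$ decreases in $M$, inequality (\ref{eq:reports}) holds for every $M\ge m$ in place of $m$. So the score is w.h.p.\ at least $(1+\epsilon-o(1))\log(nM)>z$.
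\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:null}, the graph that is not causative scores below $z$ w.h.p. On that event the algorithm either outputs $G_i$ or follows the Comparative Ball Algorithm, which proves (b). For (a), take $x=Q_\ell(t)$. By Lemma \ref{lem:path} and (\ref{eq:growth}),
$$\sum_v\min\Big\{1,\frac{p_t(v)}{Q_\ell(t)}\Big\}\le\sum_v\frac{p_s(v)}{Q_\ell(s)}=\frac{E|S_s|}{Q_\ell(s)}\le W .$$
Thus (\ref{eq:cover}) holds, and $G_i$ scores at least $z$ w.h.p.\ by Proposition \ref{prop:alt}.
\end{proof}

\subsection{The Growth Condition: Slow and Exponential Outbreaks}

We now check the growth condition in two regimes. Let $I(a)=a\log a-a+1$. We use the Poisson Chernoff bounds
$$Q_\ell(t)\le e^{-tI(y/t)}\le e^{-(y-t)^2/(2y)}\quad(t\le y\le\ell),\qquad 1-Q_\ell(t)\le e^{-(t-\ell)^2/(2t)}\quad(\ell\le t).$$

\subsubsection{Slow Outbreaks and Grids}

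The first consequence assumes only that the graph is not about to be saturated.

\begin{corollary}\label{cor:slow}
On any connected graph $G_i$ and for any seed, let $\tau$ and $\delta>0$ satisfy $E|S_\tau|\le(1-\delta)n$. If w.h.p.\ at least $5\delta^{-1}\log n$ nodes report, and
$$t\le\tau-3\sqrt{\tau\log n},$$
then the Comparative Scan Algorithm succeeds on $G_i$. If $\delta$ and $a>0$ are fixed and $\tau\ge a\log n$, the condition on $t$ may be replaced by $t\le\frac12e^{-1-2/a}\tau$.
\end{corollary}

\begin{proof}
Take $k=m=5\delta^{-1}\log n$, $s=\tau$, $W=(1-\delta/2)n$ and $\ell=\lfloor\tau-\sqrt{2\tau\log(2/\delta)}\rfloor$. Necessarily $m\le n$, so $\log(2/\delta)\le\log n$. We have $Q_\ell(\tau)\ge1-\delta/2$, and hence $WQ_\ell(\tau)\ge(1-\delta)n\ge E|S_\tau|$.

In the first case $\tau>9\log n$, so $\ell-t\ge\sqrt{2\tau\log n}$ for large $n$, and $Q_\ell(t)\le1/n$. In the second case $\ell\ge\tau/2$ for large $n$, and again $Q_\ell(t)\le(et/\ell)^\ell\le1/n$. So $WQ_\ell(t)\le1$, whereas $k(1-W/n)=\frac52\log n$. This verifies (\ref{eq:growth}). Finally, $m\log(n/W)\ge\frac52\log n\ge\frac54\log(nm)$.
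\end{proof}

On the $d$-dimensional grid the infection has bounded speed \cite{kesten}, so it takes time $\tau=\Omega(n^{1/d})$ to infect any fixed fraction $1-\delta$ of the nodes. Thus $O(\log n)$ reports suffice until time $(1-o(1))\tau$, however small the fixed $\delta$ is. The explicit range for grids in \cite[Theorem 4.1]{mcms} ends at an infected fraction of $(4d)^{-d}$.

\subsubsection{Exponential Outbreaks and Erd\H{o}s--R\'enyi Graphs}

On a tree with branching ratio $c=1+\lambda$, most nodes infected by time $t$ lie at depth about $ct$. There are about $c^{ct}$ nodes at that depth, and this count reaches $n$ at the time $t_\lambda$ of (\ref{eq:tl}). The next result shows that no graph with the same growth rate scatters the infection faster than this tree. Here the seed and the graph may be random, and probabilities and expectations then include them.

\begin{corollary}\label{cor:exp}
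Fix $\lambda>0$ and $\epsilon\in(0,1)$. Suppose the infection on $G_i$ satisfies $E|S_s|\le n^{o(1)}e^{\lambda s}$ uniformly for $s\le t_\lambda$, and $|S_t|\ge n^{-o(1)}e^{\lambda t}$ w.h.p. If w.h.p.\ at least $m\ge2$ nodes report, and
$$t\le(1-\epsilon)(1-1/m)\,t_\lambda,$$
then the Comparative Scan Algorithm succeeds on $G_i$.
\end{corollary}

\begin{proof}
Let $c=1+\lambda$, $s=(1-\epsilon/2)(1-1/m)t_\lambda$ and $\ell=\lceil cs\rceil$. By Markov's inequality, for this one value of $s$ the hypotheses hold conditionally on the graph and the seed, outside an event of probability $o(1)$. So we may treat both as given.

Stirling's formula gives $Q_\ell(s)\ge P(Z_s=\ell)=n^{-o(1)}e^{-sI(c)}$. Since $\lambda+I(c)=c\log c$, the first part of (\ref{eq:growth}) holds for some
$$W=n^{o(1)}e^{sc\log c}=n^{(1-\epsilon/2)(1-1/m)+o(1)} .$$
For the second part,
$$WQ_\ell(t)\le n^{o(1)}e^{sc\log c-tI(cs/t)}=n^{o(1)}e^{\lambda t-ctI(s/t)}\le n^{-\Omega(1)}e^{\lambda t},$$
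because $tI(s/t)\ge(s-t)^2/(2s)$ and $s-t\ge\epsilon t_\lambda/4$. So (\ref{eq:growth}) holds with $k=n^{-o(1)}e^{\lambda t}$. Lastly,
$$m\log(n/W)=\big(1+\epsilon(m-1)/2-o(m)\big)\log n\ge(1+\epsilon m/5)\log n,$$
which gives (\ref{eq:reports}) for large $n$, with $\epsilon/10$ in place of $\epsilon$.
\end{proof}

\begin{proposition}\label{prop:er}
Fix $c>1$. The giant component of $G(n,c/n)$, with a uniform seed, satisfies the two hypotheses on the infection size in Corollary \ref{cor:exp}, with $\lambda=c-1$, for any $t\le t_\lambda$.
\end{proposition}

\begin{proof}
Let $\zeta>0$ be the survival probability of a Poisson$(c)$ branching process. W.h.p.\ the giant component has $(\zeta+o(1))n$ nodes and all others have $O(\log n)$ \cite{bollobas}. Using its size in place of $n$ changes $t_\lambda$ only by $O(1)$. Take the seed uniform in the whole graph; we will condition on its lying in the giant component. Counting paths gives $E|S_s|\le\sum_{j\ge0}c^jQ_j(s)\le\frac c{c-1}e^{\lambda s}$, and the conditioning costs a constant factor.

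The lower bound is trivial for $t\le\sqrt{\log n}$, so assume that $t$ is larger. Fix a small $\gamma>0$. Truncating a Poisson law of mean slightly below $c$ gives a bounded offspring law $\nu$ with mean above $c-\gamma$ and survival probability above $\zeta-\gamma$. For large $n$ it is dominated by ${\rm Binomial}(\lfloor n-n/\log n\rfloor,c/n)$. Grow a tree from the seed as follows. When the infection reaches a node along the tree, reveal that node's edges to nodes outside the tree, and keep a $\nu$-distributed number of them. Until the tree has $n/\log n$ nodes, this is a Markov branching process with growth rate above $\lambda-\gamma$. If it survives, then w.h.p.\ the seed is in the giant component and $|S_t|\ge e^{(\lambda-\gamma)t}$ \cite[Chapter III]{an}; note that $e^{\lambda t}\le n^{1-\Omega(1)}$. The conditional probability of this bound is therefore at least $1-\gamma/\zeta-o(1)$. Now let $\gamma\to0$ slowly.
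\end{proof}

So on these graphs a constant number of reports suffices for outbreaks of size $n^\beta$, for every fixed $\beta<(c-1)/(c\log c)$. The ball analysis of \cite{mcms} uses order $\log n$ reports and gives the exponent $(c-1)/(3b\log c)$, where $b>c$ is the speed of the front.

\section{Lower Bounds}\label{sec:lower}

In this section the seed is uniform, and an algorithm may know $t$ and the reporting rule. We call the two infections {\em indistinguishable} if, for every algorithm, the two error probabilities sum to at least $1-o(1)$.

\subsection{Slow Outbreaks}

For slow outbreaks, a simple observation nearly matches Corollary \ref{cor:slow}.

\begin{proposition}\label{prop:sat}
Under independent reporting, suppose that $E|S_t|\ge(1-\delta)n$ on both graphs and $qn=o(1/\delta)$. Then the infections are indistinguishable.
\end{proposition}

\begin{proof}
Mark each node of $V$ with probability $q$, and let the marked infected nodes report. On either graph, $\Srep$ is the whole marked set except with probability at most $q\delta n=o(1)$.
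\end{proof}

Take two copies of any vertex-transitive graph, and let $\tau$ be the time at which the expected healthy fraction is $\delta$. If $\tau\gg\log n$, then $O(\delta^{-1}\log n)$ reports suffice until time $(1-o(1))\tau$, while $o(\delta^{-1})$ reports are useless from time $\tau$ on.

\subsection{Random Regular Graphs}

Here the evidence disappears long before the graph is saturated, exactly at the time given by Corollary \ref{cor:exp}.

\begin{theorem}\label{thm:regular}
Fix $d\ge3$ and $\epsilon\in(0,1)$, and put $\lambda=d-2$. Let $G_1,G_2$ be independent uniformly random $d$-regular graphs on $V$, and suppose $e^{\lambda t}\le n^{1-\epsilon}$.
\begin{itemize}
\item[(a)] If w.h.p.\ at least $m\ge2$ nodes report and $t\le(1-\epsilon)(1-1/m)t_\lambda$, then the Comparative Scan Algorithm succeeds on both graphs.
\item[(b)] If a fixed number $m\ge2$ of nodes is sampled and $t\ge(1+\epsilon)(1-1/m)t_\lambda$, then the infections are indistinguishable.
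\item[(c)] There is $\gamma=\gamma(d,\epsilon)>0$ such that for $t\ge(1+\epsilon)t_\lambda$ the infections are indistinguishable, both under sampling with $m\le n^\gamma$ and under independent reporting with $qE|S_t|\le n^\gamma$.
\end{itemize}
\end{theorem}

These graphs are connected w.h.p., so the results of Section \ref{sec:compare} apply to them. We first couple the infection with one on a tree. Put $c=d-1$. Run the infection from the root of the infinite $d$-regular tree, and let $\cT_t$ be the infected set. The number $Y_t=\lambda|\cT_t|+2$ of edges leaving it is a Yule process, which jumps by $\lambda$ at rate $Y_t$. Hence $E|\cT_t|=\Theta(e^{\lambda t})$, $E|\cT_t|^2=O(e^{2\lambda t})$, and $e^{-\lambda t}|\cT_t|$ has an almost surely positive limit \cite[Chapter III]{an}. In particular,
\begin{equation}\label{eq:yule}
|\cT_t|\ge2e^{\lambda t}/\log n\quad\text{w.h.p.}
\end{equation}

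Independently of this infection, define a map $\varphi$ from the tree to a $d$-regular graph $G$. The root goes to a uniform node. The children of each vertex go, by an independent uniform bijection, to the neighbors of its image other than the image of its parent. The root is {\em real}. Any other vertex, when infected, is real if its parent is real and no earlier real vertex has the same image. Let $S_t$ be the image of the real vertices of $\cT_t$. Each edge of $G$ leaving $S_t$ corresponds to exactly one tree edge from a real vertex to an uninfected child. So $S_t$ is the SI infection on $G$, and $|\cT_t|-|S_t|$ counts the infected vertices that are not real.

\begin{lemma}\label{lem:real}
If $G$ is a uniformly random $d$-regular graph, then $E|\cT_t|-E|S_t|=O(e^{2\lambda t}/n)$.
\end{lemma}

\begin{proof}
In any $d$-regular multigraph, at most $\lambda j+2$ edges leave a connected set of $j$ nodes. So $|S_t|$ is stochastically dominated by $|\cT_t|$, and the difference of the means is nonnegative for every such multigraph. The configuration model is simple with probability bounded away from $0$, and is then uniform \cite{bollobas}. It therefore suffices to prove the bound in that model.

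Reveal the graph along with the infection. Each of the $X_t$ unpaired half-edges at infected nodes rings at rate $1$, and is then paired with a uniform other unpaired half-edge. With probability
$$\pi_t=\frac{X_t-1}{X_t-1+d(n-|S_t|)}$$
the partner is at an infected node, and $X_t$ drops by $2$. Otherwise a new node is infected and $X_t$ grows by $\lambda$. We have $X_t\le d|S_t|$, and so $\pi_t\le2|S_t|/n$, by considering separately $|S_t|\le n/2$ and $|S_t|>n/2$. Thus $E[X_t\pi_t]=O(e^{2\lambda t}/n)$. Now
$$(EX_t)'=\lambda EX_t-d\,E[X_t\pi_t],\qquad (E|S_t|)'=EX_t-E[X_t\pi_t],$$
while $(EY_t)'=\lambda EY_t$ and $(E|\cT_t|)'=EY_t$, with the same initial values. Subtracting and integrating gives first $EY_t-EX_t=O(e^{2\lambda t}/n)$, and then the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}(a)]
We have $E|S_s|\le E|\cT_s|=O(e^{\lambda s})$ for all $s$. By (\ref{eq:yule}), Lemma \ref{lem:real} and Markov's inequality, $|S_t|\ge e^{\lambda t}/\log n$ w.h.p. Apply Corollary \ref{cor:exp}.
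\end{proof}

For the converse, we show that the chains of transmission leading to the reports end in long independent walks, and that these walks erase the evidence. Call tree vertices $x_1,\dots,x_M$ {\em $L$-separated} if each has depth greater than $L$, and the subtrees rooted at their ancestors $L$ generations up are disjoint. We use Friedman's theorem \cite{friedman}: w.h.p., every adjacency eigenvalue of a random $d$-regular graph, except the top one, has absolute value at most $2\sqrt c+o(1)$.

\begin{lemma}\label{lem:mix}
Let $G$ satisfy this eigenvalue bound, and let $L=O(\log n)$. There is $\eta\le n^{1+o(1)}c^{-L}$ such that, for all $L$-separated $x_1,\dots,x_M$, the law $\mu$ of $(\varphi(x_1),\dots,\varphi(x_M))$ is within total variation distance $\sqrt{(1+\eta)^M/n}$ of the uniform law on $V^M$.
\end{lemma}

\begin{proof}
For a directed edge $e$, let $\Pi(e,v)$ be the probability that a non-backtracking walk that continues $e$ for $L$ more steps ends at $v$. Put $\Pi_0(e,v)=\Pi(e,v)-1/n$. The rows of this $nd\times n$ matrix sum to zero. So do its columns, since the walk preserves the uniform law on directed edges. Let $K=n\Pi_0\Pi_0^{\top}$, and let $\eta$ be the operator norm of $K$.

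Let $A$ be the adjacency matrix, and set $U_{-1}=0$, $U_0={\rm Id}$ and $U_{j+1}=AU_j-cU_{j-1}$. By induction on $L$, for any $f:V\to\mathbb R$ and any directed edge $(x,y)$,
$$(\Pi f)(x,y)=c^{-L}\big[(U_Lf)(y)-(U_{L-1}f)(x)\big].$$
On an eigenvector of $A$ with eigenvalue $\theta$, the matrix $U_j$ acts as $\sum_{i=0}^j\rho_1^i\rho_2^{j-i}$, where $\rho_1,\rho_2$ solve $\rho^2-\theta\rho+c=0$. For eigenvectors orthogonal to the constants, $|\rho_1|,|\rho_2|\le\sqrt c+o(1)$. Hence $\|\Pi_0\|\le n^{o(1)}c^{-L/2}$, which gives the bound on $\eta$.

Let $e_i$ be the image of the tree edge that enters the ancestor $L$ generations above $x_i$. Each $e_i$ is uniform on directed edges, though they may be dependent. By separation, given $(e_1,\dots,e_M)$ the nodes $\varphi(x_i)$ are independent with laws $\Pi(e_i,\cdot)$. If $(e_1',\dots,e_M')$ is an independent copy, the $\chi^2$-divergence of $\mu$ from the uniform law is therefore
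$$n^M\sum_{\mathbf v\in V^M}\mu(\mathbf v)^2-1=E\prod_{i=1}^M\big(1+K(e_i,e_i')\big)-1 .$$
Expand the product. Terms with one factor $K$ have mean zero. Every entry of $K$ is at most $\eta$ in absolute value. Since $K$ has rank at most $n$, also $EK(e_i,e_i')^2\le n\eta^2/(nd)^2\le\eta^2/n$. Applying Cauchy--Schwarz to two of the factors, a term with $r\ge2$ factors has mean at most $\eta^r/n$. So the divergence is at most $(1+\eta)^M/n$, and its square root bounds the total variation distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}(b) and (c)]
In both parts $t=\Theta(\log n)$. Define $\delta\in(0,1/8)$ by $(1-2\delta)(1+\epsilon)=1+\epsilon/2$, and put
$$L=\lfloor(1-2\delta)ct\rfloor,\qquad g=\lfloor\delta ct\rfloor .$$
Vertices of depth at least $L+g$ with distinct ancestors at depth $g$ are $L$-separated. We bound three expected counts in $\cT_t$.

First, by Lemma \ref{lem:real}, the expected number of vertices that are not real is $O(n^{-\epsilon}e^{\lambda t})$.

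Second, let $\kappa=(1-\delta)c>1$. Markov's inequality for $\kappa^{Z_t}$ gives $Q_j(t)\le e^{(\kappa-1)t}\kappa^{-j}$. So the expected number of vertices of depth less than $L+g$ is at most
$$\sum_{0\le j\le\kappa t}2c^je^{(\kappa-1)t}\kappa^{-j}=O\big(e^{\lambda t-ctI(1-\delta)}\big).$$

Third, a vertex of depth $g$ is infected at a time $\Gamma$ that is a sum of $g$ independent exponentials. The second moment bound for the Yule process applies to the subtree below it. So the expected number of pairs with the same ancestor at depth $g$ is
$$O\big(c^g\,Ee^{2\lambda(t-\Gamma)}\big)=O\Big(e^{2\lambda t}\Big(\frac{c}{2c-1}\Big)^g\Big).$$

Hence there is $a=a(d,\epsilon)>0$ such that, for large $n$, the first two expectations are at most $n^{-a}e^{\lambda t}$ and the third is at most $n^{-a}e^{2\lambda t}$. Put $\gamma=\min(a,\epsilon)/6$.

Apply the reporting rule to $\cT_t$, independently of $\varphi$ and of the graphs, and call the selected vertices $x_1,\dots,x_M$. Then $M\le n^{2\gamma}$ w.h.p.; for independent reporting this uses $E|\cT_t|=(1+o(1))E|S_t|$. By (\ref{eq:yule}) and the three bounds, the selected vertices are real and $L$-separated, except with probability
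$$o(1)+O(n^{4\gamma-a}\log^2n)=o(1).$$
We can couple $\Srep$ so that it equals $\{\varphi(x_1),\dots,\varphi(x_M)\}$ whenever all the $x_i$ are real. To do so, discard the vertices that are not real under independent reporting. Under sampling, draw a fresh sample of real vertices if any $x_i$ is not real.

Now condition on the graphs and on the selected vertices, but not on $\varphi$, and apply Lemma \ref{lem:mix}. We have $c^L=n^{(1-2\delta)t/t_\lambda+o(1)}$. In part (b) this gives
$$\eta\le n^{1-(1+\epsilon/2)(1-1/m)+o(1)}\le n^{1/m-\epsilon/4+o(1)},$$
so $(1+\eta)^M\le2^m\max(1,\eta^m)=o(n)$. In part (c) it gives $\eta\le n^{-\epsilon/2+o(1)}$, so $M\eta\to0$ and $(1+\eta)^M\to1$.

In both cases $(G_1,G_2,\Srep)$ is within total variation distance $o(1)$ of $(G_1,G_2,S_0)$, where $S_0$ is the set of values of $M$ independent uniform nodes and is independent of the graphs. The law of the latter triple does not depend on which graph is causative. So the infections are indistinguishable.
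\end{proof}

\section{Infection vs.\ Random Sickness}\label{sec:random}

The second problem of \cite{mcms} is to tell an infection on a graph $G$ from a sickness that strikes nodes independently with a common probability. The same score solves it: return INFECTION exactly when $M\ge1$ and $\Score(G,\Srep)\ge z$. Under a random sickness the reports are uniform given their number, so by Proposition \ref{prop:null} the probability of a false alarm is $O(1/\log n)$ on every graph. The proofs above show that an infection is detected w.h.p.\ under the hypotheses of Theorem \ref{thm:main}(a), Corollary \ref{cor:slow} or Corollary \ref{cor:exp}. The test uses neither $t$ nor $q$.

\section{Conclusions}

We have shown that the size of an outbreak at two times can certify that its causative network is identifiable, with no geometric assumption on either graph. For slow outbreaks the guarantee lasts almost until saturation. For exponential outbreaks it gives a tradeoff between time and the number of reports that is exact on random regular graphs.

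The growth condition is sufficient, and we do not claim that it is necessary on every graph. On irregular graphs, including Erd\H{o}s--R\'enyi graphs, the degrees of the reporting nodes may carry further information. We have also not determined the exact power of $n$ needed beyond $t_\lambda$. Finally, our algorithm costs more to run than the Comparative Ball Algorithm, and a faster one with the same guarantees would be useful.

\end{document}
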